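# Criteria for the unconditional convergence of the Rayleigh–Ritz method for nonlinear eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study for which analytic nonlinear eigenvalue problems $T(\lambda)=\sum_i f_i(\lambda)A_i$ accurate subspaces always produce accurate Ritz values. For matrix problems the answer is governed by the Zariski closure $V$ of the cone over the curve $(f_0,\dots,f_k)$. The Ritz values converge unconditionally if $\sum_i c_iA_i$ has a definite Hermitian part for some $c\in V$. We prove two converses. First, such a $c$ is necessary for convergence throughout any class of problems defined by an open convex set of Rayleigh quotients of the coefficients, and an analogue holds for Hermitian matrix polynomials. Second, suppose that for an individual problem all the normalized Hermitian parts have sufficiently many eigenvalues above a positive threshold, the required number being independent of the matrix order. Then every eigenpair is missed by arbitrarily accurate subspaces of bounded dimension. We then consider a simple eigenvalue $\lambda_*$ of a problem with bounded operator coefficients, under a nondegeneracy condition that is needed only in a borderline case. We show that every Galerkin sequence approximates $\lambda_*$ if and only if zero lies outside the essential numerical range of $T(\lambda_*)$, or $T$ is Hermitian along an analytic arc through $\lambda_*$, up to a scalar factor and a term in the Matsaev ideal.

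## 1. Introduction

Consider the nonlinear eigenvalue problem (NEP)
$$T(\lambda)x=0,\qquad T(\lambda)=\sum_{i=0}^k f_i(\lambda)A_i. \tag{1.1}$$
Here $k\ge1$ and $A_i\in\mathbb C^{n\times n}$, and the $f_i$ are linearly independent analytic functions without a common zero on a connected open set $\Omega\subseteq\mathbb C$. The problem is *regular* if $\det T\not\equiv0$.

Given a subspace $\mathcal W$ with orthonormal basis $W$, the Rayleigh–Ritz method solves the projected problem $B(\mu)z=0$, where $B(\lambda)=W^HT(\lambda)W$. It returns the Ritz value $\mu$ and the Ritz vector $Wz$. The refined Rayleigh–Ritz method replaces $Wz$ by a unit vector $\widehat x\in\mathcal W$ that minimizes $\|T(\mu)\widehat x\|$. For a desired eigenpair $(\lambda_*,x_*)$ with $\|x_*\|=1$, the quality of $\mathcal W$ is measured by $\varepsilon=\sin\angle(x_*,\mathcal W)$.

**Definition 1.1.** The Ritz values *converge unconditionally* at $(\lambda_*,x_*)$ if every sequence of subspaces with $\varepsilon\to0$ has Ritz values that tend to $\lambda_*$.

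Jia and Stewart [9] prove this property for $A-\lambda I$. Jia and Zheng [10] assert it for simple eigenpairs of every regular NEP, and their convergence theory of refined Ritz vectors rests on it. Shao [20] shows by a $3\times3$ pencil that the assertion is false, and proposes a randomized projection instead. Jia and Liu [8] assume that each projected problem is regular and ask how this can be ensured, but regularity alone does not exclude Shao's example. Kressner et al. [15] impose successful extraction as a hypothesis in their analysis of contour integral methods. The basic question therefore remains: for which NEPs does the method converge unconditionally?

We will show that for matrices the deciding property is the definiteness of a combination $\sum c_iA_i$, with $c$ in an algebraic cone determined by the $f_i$. Sufficiency is elementary. The main results are the converses. Theorem 2.6 is an exact criterion for open convex classes of problems. Theorem 2.7 applies to individual problems that are indefinite in a quantitative sense. Both rest on Quillen's theorem on Hermitian sums of squares.

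When the dimensions of the subspaces grow without bound, the natural setting is a Hilbert space. Convergence is classical if $T(\lambda_*)$ is coercive up to a compact operator; see Karma [12] and Halla [7]. For operators and linear pencils, the essential numerical range describes where spurious Ritz values can occur [1, 2]. Less is known about eigenvalues that are missed [4]. We will characterize the simple eigenvalues that are never missed, under a nondegeneracy condition in one borderline case (Theorem 3.2). We will also identify when refined Ritz vectors have a convergence guarantee that Ritz vectors lack.

The limits of spectra of compressions of a single operator, including one with compact imaginary part, were studied by Pokrzywa [17, 18]. We claim no novelty for the case $A-\lambda I$ of Theorem 3.2.

Section 2 treats matrix problems. Section 3 states the Hilbert space theorem and proves its positive assertions, and section 4 proves the negative ones. Section 5 concludes the paper.

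We write $\operatorname{Re}A=(A+A^H)/2$ and $\operatorname{Im}A=(A-A^H)/2i$. Vectors $v,w$ are *$T$-orthogonal* if $v^Hw=v^HA_iw=w^HA_iv=0$ for all $i$. For fixed $w$ this imposes at most $2k+3$ linear conditions on $v$.

## 2. Convergence of the Ritz value for matrix problems

Put $f=(f_0,\dots,f_k)$, $A(c)=\sum c_iA_i$, $a(v)=(v^HA_iv)_{i=0}^k$ and $c\cdot a=\sum c_ia_i$. Let $V\subseteq\mathbb C^{k+1}$ be the common zero set of all homogeneous polynomials that vanish on $f(\Omega)$. It is a complex cone.

**Theorem 2.1.** *If $\operatorname{Re}A(c)$ is definite for some $c\in V$, then every projected problem is regular, and the Ritz values converge unconditionally at every eigenpair. If $\ker T(\lambda_*)$ is one-dimensional, the corresponding refined Ritz vectors converge in angle to $x_*$.*

*Proof.* The homogeneous polynomial $\det(W^HA(\cdot)W)$ is nonzero at $c$. Hence it does not vanish identically on $f(\Omega)$, and $B$ is regular.

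If $\varepsilon\to0$, every subsequence of the bases has a further subsequence that converges to some $W_0$ whose range contains $x_*$. The function $\det(W_0^HTW_0)$ vanishes at $\lambda_*$ but not identically. Hurwitz's theorem gives Ritz values $\mu\to\lambda_*$. Finally, with $P=WW^H$,
$$\|T(\mu)\widehat x\|\le\|T(\mu)Px_*\|/\|Px_*\|\to0, \tag{2.1}$$
so $T(\lambda_*)\widehat x\to0$. ∎

**Example 2.2.** For $f=(1,\lambda,e^{-\lambda})$ we have $V=\mathbb C^3$, so $A_1=I$ guarantees convergence. For $f=(1,\lambda,\lambda^2)$ we have $V=\{c_1^2=c_0c_2\}$, and $A_1=I$ does not. Take
$$T(\lambda)=\lambda\oplus\begin{pmatrix}\lambda&1&0\\0&\lambda&1\\1&\lambda^2&\lambda\end{pmatrix},\qquad W=\big(\sqrt{1-\varepsilon^2}\,e_1+\varepsilon e_2,\ e_3,\ e_4\big).$$
Then $\det T(\lambda)=\lambda$ and $x_*=e_1$, but $\det B(\lambda)\equiv\varepsilon^2$. There is no Ritz value at all.

We now isolate the mechanism of this example. A *mask* for scalar functions $\xi_1,\dots,\xi_p$ is a regular matrix function $G(\lambda)=\sum_j\xi_j(\lambda)G_j$ with positive definite $G_j$, which becomes singular for all $\lambda$ when its first row and column are deleted.

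**Lemma 2.3.** *Let $G$ be a mask of order $m$, and let $X$ have $r$ orthonormal columns. Suppose that for each $j$ there are $rm$ unit vectors $v$ with $v^HT(\lambda)v=\xi_j(\lambda)$. Suppose also that all these vectors are $T$-orthogonal to each other and to the columns of $X$. Then there are $rm$-dimensional subspaces $\mathcal W_\tau$, $\tau>0$, such that $\sin\angle(\operatorname{range}X,\mathcal W_\tau)\to0$ as $\tau\to0$, and their Ritz values are exactly the zeros of $\det G$.*

*Proof.* Collect the vectors belonging to $\xi_j$ in a matrix $U_j$, and put $U=\sum_jU_j(G_j^{1/2}\otimes I_r)$. Let $\mathcal W_\tau$ be the range of $Y=e_1^T\otimes X+\tau U$. This matrix has full column rank, and its first $r$ columns tend to $X$. Moreover,
$$Y^HTY=\tau^2G\otimes I_r+e_1e_1^T\otimes X^HTX .$$
Since $(G^{-1})_{11}\equiv0$, the determinant of this matrix is $\tau^{2rm}(\det G)^r$. ∎

Let $\mathbf m_D(\xi)$ be the vector of all monomials of degree $D$ in $\xi\in\mathbb C^p$. A *Hermitian form of degree $D$* is a function $\theta(\xi)=\mathbf m_D(\xi)^HP\,\mathbf m_D(\xi)$ with $P$ Hermitian. We use the following theorem of Quillen [19]; see also Catlin and D'Angelo [3].

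> If $\theta(\xi)>0$ for all $\xi\ne0$, then the matrix of the form $\|\xi\|^{2s}\theta(\xi)$ is positive definite for all large integers $s$.

**Lemma 2.4.** *Let $\mathcal Z$ be a compact set of unit vectors, invariant under unimodular scalars.*

(i) *Let $R(\xi)$ be a matrix of Hermitian forms of one degree. Suppose that its real range contains an entrywise positive vector for each $\xi\in\mathcal Z$. Then $R(\xi)w(\xi)$ is entrywise positive on $\mathcal Z$ for some vector $w$ of Hermitian forms of one degree.*

(ii) *Suppose that $\max_j\operatorname{Re}\xi_j>0$ for every $\xi\in\mathcal Z$. Then there are Hermitian forms $\theta_1,\dots,\theta_p$ of one degree, positive on $\mathcal Z$, with $\sum_j\theta_j(\xi)\xi_j\equiv0$.*

*Proof.* (i) A constant $w$ works locally. A partition of unity gives a continuous $w$ on the image of $\mathcal Z$ in projective space. By the Stone–Weierstrass theorem, $w$ can be approximated uniformly by Hermitian forms. Their degrees are equalized by powers of $\|\xi\|^2$.

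(ii) By invariance, zero is interior to the convex hull of $\xi_1,\dots,\xi_p\in\mathbb C$. So the real solution space of $\sum\theta_j\xi_j=0$ contains a positive vector. This space is spanned by the relations
$$\operatorname{Im}(\bar\xi_j\xi_l)\,\xi_i+\operatorname{Im}(\bar\xi_l\xi_i)\,\xi_j+\operatorname{Im}(\bar\xi_i\xi_j)\,\xi_l=0,$$
because two of the $\xi_j$ are independent over $\mathbb R$. Apply (i) with these relations as the columns of $R$. ∎

For a tuple $\mathbf a=(a^{(1)},\dots,a^{(p)})$ of vectors in $\mathbb C^{k+1}$, put $\ell_{\mathbf a}(c)=(c\cdot a^{(j)})_{j=1}^p$.

**Lemma 2.5.** *Let $\mathcal A$ be a compact set of tuples such that no $\ell_{\mathbf a}$ vanishes on $V\setminus\{0\}$. Let $\theta_1,\dots,\theta_p$ be Hermitian forms of one degree with*
$$\theta_j(\xi)>0,\qquad\sum_j\theta_j(\xi)\xi_j=0\qquad\text{for all }\xi\in\ell_{\mathbf a}(V)\setminus\{0\},\ \mathbf a\in\mathcal A. \tag{2.2}$$
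*Then there is an integer $M$ with the following property. For every $\mathbf a\in\mathcal A$ and every nonempty finite $\Lambda\subset\Omega$, the functions $\xi_j(\lambda)=f(\lambda)\cdot a^{(j)}$ have a mask of order at most $M$ that is nonsingular on $\Lambda$.*

*Proof. Step 1: a singular matrix function.* Consider the pairs $(\mathbf a,\xi)$ such that $\xi$ and $\ell_{\mathbf a}(c)$ are linearly dependent for some nonzero $c\in V$. By the main theorem of elimination theory they form an algebraic set. Hence there are finitely many polynomials $q_l(\mathbf a,\xi)$, homogeneous in $\xi$, whose common zero set for each $\mathbf a\in\mathcal A$ is $\ell_{\mathbf a}(V)$.

Add a large multiple of $\sum_l|q_l(\mathbf a,\xi)|^2$ to each $\theta_j$, equalizing degrees by powers of $\|\xi\|^2$. By compactness, the resulting forms are positive for all $\xi\neq0$ and all $\mathbf a\in\mathcal A$. They still satisfy (2.2).

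Now apply Quillen's theorem. Its conclusion is open in $\mathbf a$ and persists as $s$ increases, so one $s$ serves all of $\mathcal A$. We obtain a degree $D\ge1$, independent of $\mathbf a$, and positive definite matrices $P_j$ such that $\mathbf m(\lambda)=\mathbf m_D(\xi(\lambda))$ satisfies
$$\mathbf m(\mu)^H\Big(\sum_j\xi_j(\lambda)P_j\Big)\mathbf m(\lambda)=0 \tag{2.3}$$
for $\mu=\lambda$. The left side is analytic in $(\lambda,\bar\mu)$, so (2.3) holds for all $\lambda,\mu\in\Omega$.

Compress the $P_j$ to $E=\operatorname{span}\{\mathbf m(\lambda):\lambda\in\Omega\}$, and let $d=\dim E$. The compressed pencil $C(\xi)=\sum\xi_jP_j$ satisfies $C(\xi(\lambda))\mathbf m(\lambda)=0$.

*Step 2: corank one on $\Lambda$.* Define $S(\xi)=\sum\xi_jS_j$ on vectors $w$ indexed by monomials by
$$S(\xi)w=\big(\xi_iw_{\beta+e_j}-\xi_jw_{\beta+e_i}\big)_{i,j,\,|\beta|=D-1}.$$
If $\xi_i\ne0$, a null vector is determined by its entry $w_{De_i}$. Thus $\ker S(\xi)$ is spanned by $\mathbf m_D(\xi)$ for every $\xi\neq0$. Restrict $S$ to $E$, where its rank is at least $d-1$.

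Choose $\alpha_j>0$ so that $h(\xi)=\sum\alpha_j\xi_j$ does not vanish on $\xi(\Lambda)$. For a positive definite matrix $Q$ put
$$\widetilde C(\xi)=\begin{pmatrix}C(\xi)&S(\bar\xi)^H\\S(\xi)&h(\xi)Q^{-1}\end{pmatrix}.$$
This is linear in $\xi$, and its coefficients are positive definite if $Q$ is small. At $\xi=\xi(\lambda)$ it annihilates $(\mathbf m(\lambda),0)$.

For $\xi\in\xi(\Lambda)$, the Schur complement $C(\xi)-S(\bar\xi)^HQS(\xi)/h(\xi)$ has rank at least $d-1$ for some complex $Q$. Indeed, take a large multiple of a $Q$ for which the second term has rank at least $d-1$. Open sets of Hermitian matrices are Zariski dense, so a small positive definite $Q$ achieves this on all of $\xi(\Lambda)$. There $\widetilde C$ has corank one, and so $\operatorname{adj}\widetilde C\ne0$.

*Step 3: bordering.* Put
$$G=\begin{pmatrix}h&hq^H\\hq&\widetilde C\end{pmatrix},\qquad \xi=\xi(\lambda).$$
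Its coefficients are positive definite for a small vector $q$. Its determinant $-h^2q^H(\operatorname{adj}\widetilde C)q$ is nonzero on $\Lambda$ for generic $q$. Its order is bounded in terms of $p$ and $D$. ∎

Structural information on a NEP, such as the definiteness of some coefficients, often confines the vectors $a(v)$ to a convex set. For a nonempty convex set $\mathcal U$, let $\mathfrak N(\mathcal U)$ be the class of regular problems (1.1), of all orders $n$, with $a(v)\in\mathcal U$ for every unit vector $v$.

**Theorem 2.6.** (i) *Let $\mathcal U\subseteq\mathbb C^{k+1}$ be open and convex. The Ritz values converge unconditionally at every simple eigenpair of every problem in $\mathfrak N(\mathcal U)$ if and only if there is a $c\in V$ with*
$$\operatorname{Re}(c\cdot a)<0\qquad\text{for all }a\in\mathcal U. \tag{2.4}$$

(ii) *Let $f_i=\lambda^i$ and $\Omega=\mathbb C$, and let $\mathcal U$ be open and convex in $\mathbb R^{k+1}$, so that the class consists of Hermitian matrix polynomials. The same equivalence holds with $V$ replaced by the closure of $\operatorname{Re}V=\{\operatorname{Re}c:c\in V\}$.*

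*Proof.* Sufficiency follows from Theorem 2.1. In (ii) we first move $c$ into $\operatorname{Re}V$, which a small perturbation achieves without destroying the definiteness of $A(c)$.

Suppose that no $c$ satisfies (2.4). We first find a tuple $\mathbf a$ of nonzero vectors in $\mathcal U$ for which Lemma 2.5 applies with $\mathcal A=\{\mathbf a\}$.

In (i), openness gives for each unit $c\in V$ an $a\in\mathcal U$ with $\operatorname{Re}(c\cdot a)>0$. By compactness finitely many such vectors suffice. Lemma 2.4(ii) then gives (2.2).

In (ii), $V$ consists of the vectors $c(\zeta)=(\alpha^i\beta^{k-i})_{i=0}^k$ with $\zeta=(\alpha,\beta)\in\mathbb C^2$. Identify $\mathbb R^{k+1}$ with the real polynomials of degree at most $k$. For unit $\zeta$ let
$$\mathcal S_\zeta=\{(\beta\lambda-\alpha)(\bar\beta\lambda-\bar\alpha)\,q(\lambda):\ q\text{ real},\ \deg q\le k-2\}.$$
This subspace has codimension two, depends continuously on $\zeta$, and is annihilated by $c(\zeta)$. For nonreal $\alpha/\beta$ its orthogonal complement is spanned by $\operatorname{Re}c(\zeta)$ and $\operatorname{Im}c(\zeta)$. Hence $\mathcal S_\zeta^\perp\subseteq\overline{\operatorname{Re}V}$ for every $\zeta$.

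By the separation theorem, $\mathcal U$ meets every $\mathcal S_\zeta$. By compactness, there are nonzero $a^{(1)},\dots,a^{(p)}\in\mathcal U$ such that the interior of their convex hull meets every $\mathcal S_\zeta$.

The space $\{\theta\in\mathbb R^p:\sum\theta_ja^{(j)}\in\mathcal S_\zeta\}$ thus contains a positive vector. It is the range of a matrix of Hermitian forms of degree one in $\zeta$. To form this matrix, apply a fixed right inverse of $\theta\mapsto\sum\theta_ja^{(j)}$ to the generators of $\mathcal S_\zeta$, and append a basis of the kernel of that map, multiplied by $\|\zeta\|^2$.

Lemma 2.4(i) gives positive forms $\theta_j(\zeta)$ in this space, and we may take their degree divisible by $k$. They are then forms in $c(\zeta)$. Since $\ell_{\mathbf a}$ is injective, they are also forms in $\xi=\ell_{\mathbf a}(c(\zeta))$. This gives (2.2).

Next choose $a\in\mathcal U$ such that $g=f\cdot a$ has a simple zero $\lambda_*$ at which no $\xi_j$ vanishes. In (ii) a generic $a$ will do. In (i), choose $\lambda_*$ away from the zeros of the $\xi_j$, with $f(\lambda_*)$ and $f'(\lambda_*)$ independent. Since (2.4) fails, $\mathcal U$ meets the hyperplane $f(\lambda_*)\cdot a=0$, and a generic point of the intersection will do.

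The problem $T=\operatorname{diag}(g,\xi_1I_M,\dots,\xi_pI_M)$ lies in $\mathfrak N(\mathcal U)$ and has the simple eigenpair $(\lambda_*,e_1)$. Lemma 2.5 with $\Lambda=\{\lambda_*\}$ and Lemma 2.3 with $X=e_1$ give subspaces with $\varepsilon\to0$ whose Ritz values stay away from $\lambda_*$. ∎

We turn to individual problems. The next result applies to eigenvalues of any multiplicity, and to the span of an invariant pair as considered in [8].

**Theorem 2.7.** *For every $\delta>0$ there is an integer $N$, depending only on $f$ and $\delta$, with the following property. Let $\sum_i\|A_i\|^2\le1$ and $r\ge1$. Suppose that, for every unit $c\in V$, the matrix $\operatorname{Re}A(c)$ has at least $rN$ eigenvalues that are at least $\delta$. Then for every $r$-dimensional subspace $\mathcal X$ and every nonempty finite $\Lambda\subset\Omega$ there are subspaces $\mathcal W_\tau$ of a fixed dimension at most $rN$ such that*

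- *$\sin\angle(\mathcal X,\mathcal W_\tau)\to0$ as $\tau\to0$;*
- *every projected problem is regular;*
- *the Ritz values do not depend on $\tau$, and none of them lies in $\Lambda$.*

*In particular, the Ritz values converge unconditionally at no eigenpair.*

*Proof.* Let $c^{(1)},\dots,c^{(p)}$ be a $\delta/2$-net of the unit vectors of $V$, and put
$$\mathcal A=\{\mathbf a:\ \|a^{(j)}\|\le1,\ \operatorname{Re}(c^{(j)}\cdot a^{(j)})\ge\delta\ \text{ for all }j\}.$$
For $\mathbf a\in\mathcal A$ and unit $c\in V$, some $\operatorname{Re}(c\cdot a^{(j)})$ is at least $\delta/2$. Apply Lemma 2.4(ii) to the compact set of all vectors $\ell_{\mathbf a}(c)/\|\ell_{\mathbf a}(c)\|$. Lemma 2.5 then gives an integer $M=M(f,\delta)$.

Put $q=2k+3$ and $N=q(1+pqM)+1$. For each $j$ choose $rMq$ unit vectors in the spectral subspace of $\operatorname{Re}A(c^{(j)})$ for $[\delta,\infty)$. Choose each one $T$-orthogonal to $\mathcal X$ and to all vectors chosen before. This is possible because fewer than $rN$ linear conditions are imposed.

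Tverberg's theorem [21] states that any $(s-1)(d+1)+1$ points of $\mathbb R^d$ can be partitioned into $s$ sets whose convex hulls have a common point. Apply it, with $d=2k+2$ and $s=rM$, to the points $a(v)$ of the $j$th group, and call the common point $a^{(j)}$. In each part, combine the vectors using the square roots of the convex weights. This device is from [13]. It yields $rM$ mutually $T$-orthogonal unit vectors with $a(v)=a^{(j)}$.

The resulting tuple lies in $\mathcal A$. Lemmas 2.5 and 2.3 complete the proof. ∎

**Remark 2.8.** Theorems 2.1 and 2.7 leave undecided the individual problems for which no $\operatorname{Re}A(c)$ is definite, but one is semidefinite up to a perturbation of small norm and one of low rank. For Hermitian matrix polynomials the only converse we prove is Theorem 2.6(ii).

**Remark 2.9.** If $T(\sigma)$ is nonsingular, then $T(\sigma)^HT(\lambda)$ satisfies Theorem 2.1 with $c=f(\sigma)$. This is an equivalence transformation of the kind asked for in [8]. It leads to harmonic projection.

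## 3. Convergence of the Ritz value and the refined Ritz vector in Hilbert space

From now on the $A_i$ are bounded operators on a separable infinite-dimensional Hilbert space $\mathcal H$. The eigenvalue $\lambda_*$ is *simple*: $T(\lambda_*)$ is Fredholm, the kernels of $T(\lambda_*)$ and $T(\lambda_*)^H$ are spanned by unit vectors $x$ and $y$, and $y^HT'(\lambda_*)x\ne0$. Such an eigenvalue is isolated.

A *Galerkin sequence* is an increasing sequence of finite-dimensional subspaces $\mathcal W_j$ with dense union. We write $P_j$ for the orthogonal projectors and $B_j=P_jT|_{\mathcal W_j}$. Convergence is now called *unconditional* if it holds for every Galerkin sequence. For Ritz or refined Ritz vectors, it means convergence in angle to $x$ whenever the corresponding Ritz values tend to $\lambda_*$.

The essential numerical range $W_e(A)$ is the set of limits of $v_j^HAv_j$ over weakly null sequences of unit vectors. The Matsaev ideal $\mathfrak S_\omega$ consists of the operators whose approximation numbers satisfy $\sum_js_j/j<\infty$. It contains all Schatten classes $\mathfrak S_p$ with $p<\infty$.

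A *normalization* replaces $T(\lambda)$ by $h(z)T(\varphi(z))$. Here $\varphi$ is conformal near $0$ with $\varphi(0)=\lambda_*$, and $h$ is analytic and zero-free. A normalization does not affect the convergence questions.

**Definition 3.1.** $T$ is *almost Hermitian* at $\lambda_*$ if, after some normalization, $\operatorname{Im}T(t)\in\mathfrak S_\omega$ for all real $t$ near $0$.

The nondegeneracy condition is as follows.

**(R)** No sequence of unit vectors $v_j$ that converges weakly to an element of $\ker T(\lambda_*)\cap\ker T(\lambda_*)^H$ satisfies both $v_j^HT(\lambda_*)v_j\to0$ and $v_j^HT'(\lambda_*)v_j\to0$.

Condition (R) is invariant under normalization. It holds, for example, whenever $T'(\lambda_*)$ is coercive.

**Theorem 3.2.** *Let $\lambda_*$ be a simple eigenvalue.*

(a) *If $0\notin W_e(T(\lambda_*))$, then the Ritz values, Ritz vectors and refined Ritz vectors converge unconditionally.*

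(b) *If $0$ is an interior point of $W_e(T(\lambda_*))\subset\mathbb C$, then there are a Galerkin sequence and a disc about $\lambda_*$ that contains no Ritz value of any member of the sequence.*

(c) *Let $0$ be a boundary point of $W_e(T(\lambda_*))$, and assume* (R). *If $T$ is almost Hermitian at $\lambda_*$, then the Ritz values and refined Ritz vectors converge unconditionally, but the Ritz vectors do not. Otherwise the conclusion of* (b) *holds.*

Let $\mathcal C$ be the compact set of all limits of the functions $v_j^HT(\cdot)v_j$ over weakly null sequences of unit vectors. Then $W_e(T(\lambda))=\{g(\lambda):g\in\mathcal C\}$. Projecting such a sequence onto a subspace of finite codimension gives the following fact.

> **(F)** Each $g\in\mathcal C$ can be approximated arbitrarily well by $v^HT(\cdot)v$, with $v$ a unit vector $T$-orthogonal to any given finite set.

In particular $\mathcal C$ is convex. The next lemma and part (a) are standard.

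**Lemma 3.3.** *Suppose that $T(\lambda)$ is injective and $0\notin W_e(T(\lambda))$ for all $\lambda$ in a compact set. Then $B_j(\lambda)^{-1}$ exists and is uniformly bounded on this set for large $j$.*

*Proof.* Otherwise, along a subsequence, $B_j(\lambda_j)v_j\to0$ with unit $v_j\rightharpoonup v$ and $\lambda_j\to\lambda$. Then $T(\lambda)v=0$, so $v=0$. Also $v_j^HT(\lambda)v_j\to0$, which is a contradiction. ∎

Since $B_j(\lambda_*)P_jx\to0$, the norms $\|B_j(\lambda_*)^{-1}\|$ are unbounded along every subsequence. To prove convergence of the Ritz values, it suffices to bound these norms when a fixed disc about $\lambda_*$ contains no Ritz value. The refined Ritz vectors then converge by (2.1).

*Proof of Theorem 3.2(a).* Lemma 3.3 on a small circle and the maximum principle give the required bound.

Let $v_j\rightharpoonup v$ be unit Ritz vectors whose Ritz values tend to $\lambda_*$. Then $T(\lambda_*)v=0$ and $(v_j-v)^HT(\lambda_*)(v_j-v)\to0$. Since $0\notin W_e(T(\lambda_*))$, we get $v_j\to v$. ∎

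For (c) we combine perturbation determinants with Levinson's theorem, as in the work of Lyubich and Matsaev [16] on linear operators. Levinson's theorem [14, Chapter VII] is the following.

> Let $M\ge e$ be nonincreasing on $(0,r)$, with $\int_0^r\log\log M(s)\,ds<\infty$. Then the analytic functions on the square $|t|,|s|<r$ that satisfy $|\phi(t+is)|\le M(|s|)$ are uniformly bounded on compact subsets.

*Proof of the convergence assertions in Theorem 3.2(c).* Normalize as in Definition 3.1. Every $g\in\mathcal C$ is then real on the real axis. By (R), the compact convex set $\{(g(0),g'(0)):g\in\mathcal C\}\subset\mathbb R^2$ misses the origin. After multiplying $T$ by a suitable real function $\beta+\alpha z$ with $\beta\ne0$, we may therefore assume $g'(0)>0$ on $\mathcal C$.

Put $S(z)=\frac12(T(z)+T(\bar z)^H)+zF$, where the Hermitian finite-rank operator $F$ is chosen so that $S'(0)$ is uniformly positive. Then there is a $c>0$ such that, for small $r$,
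$$|v^HS(z)v|\ge c\,|\operatorname{Im}z|\qquad(\|v\|=1,\ |z|\le3r). \tag{3.1}$$

The function $T-S$ takes its values in a finite-dimensional subspace of $\mathfrak S_\omega$. Truncate the singular value decompositions of a basis of this subspace. For each $s>0$ this gives an analytic $R_s(z)$ of rank at most $n(s)$, bounded uniformly in $s$, with $\|T-S-R_s\|\le cs/4$. We can take $n(s)\ge1$ nonincreasing with $\int_0^1\log n(s)\,ds<\infty$, because
$$\int_0^\infty\log^+\#\{i:s_i>s\}\,ds=\sum_{i\ge2}s_i\log\frac i{i-1}.$$

Suppose that, along a subsequence, $B_j$ has no eigenvalue in $|z|\le3r$. Fix $z=t+is$ with $|t|<r$ and $0<s<r$. By (3.1), $D=P_j(T-R_s)|_{\mathcal W_j}$ satisfies $\|D^{-1}\|\le4/(cs)$ on the disc with center $\zeta=t+ir$ and radius $r-s/2$. On this disc $d=\det(D^{-1}B_j)$ is zero-free, and $|d|\le(C/s)^{n(s)}$.

By (3.1), Lemma 3.3 applies on the segment $\{t+ir:|t|\le r\}$. Hence
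$$|d(\zeta)|^{-1}=|\det(I-B_j^{-1}P_jR_s)(\zeta)|\le C^{n(s)}.$$
Harnack's inequality for the nonnegative harmonic function $H=n(s)\log(C/s)-\log|d|$ now gives
$$H(z)\le\frac{4r}sH(\zeta)\le\frac{C\,n(s)}{s^2}.$$

At most $n(s)$ singular values of $D^{-1}B_j=I+D^{-1}P_jR_s$ exceed one. Therefore $\|(D^{-1}B_j)^{-1}\|\le e^{H}$, and
$$\log\|B_j(t+is)^{-1}\|\le C\,n(|s|)/s^2 .$$
The lower half-plane is treated in the same way. Levinson's theorem bounds $\|B_j(0)^{-1}\|$, as required. ∎

## 4. Failure of convergence in Hilbert space

We take $\lambda_*=0$ and let $\mathcal K$ be the convex cone of positive multiples of members of $\mathcal C$. We start from a well-behaved Galerkin sequence and attach to each member a block that removes its Ritz value. The polar decomposition argument in the first lemma is classical; see [5].

**Lemma 4.1.** *Let $b\in\operatorname{span}\{x,y\}$ satisfy $(b^Hx)(y^Hb)\neq0$, and put*
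$$\gamma=-\frac{y^HT'(0)x}{(b^Hx)(y^Hb)} .$$
*There are constants $R,C>0$ and a Galerkin sequence whose members contain $x,y$ and have the following property. If $B_0$ is the projected problem of a member, then $\chi=1/(b^HB_0^{-1}b)$ and $\det B_0/\chi$ are analytic on $|z|\le R$, the latter has no zero there, and*
$$|\chi|\le C,\qquad\chi(0)=0,\qquad\chi'(0)=-\gamma .$$

*Proof.* The operator $T(0)+yx^H$ is invertible. Write it as $QP$ with $Q$ unitary and $P\ge\sigma I$, $\sigma>0$. Choose a unitary $Q'$ with finite spectrum and $\|Q-Q'\|\|P\|\le\sigma/2$.

Every finite-dimensional subspace lies in a finite-dimensional reducing subspace of $Q'$. So there is a Galerkin sequence of such subspaces containing $x,y$. For unit $w$ we have $|(Q'w)^HQPw|\ge\sigma/2$. Hence $\widehat B=B_0+yx^H$ has a uniformly bounded inverse on a fixed disc.

Put $d=\det B_0/\det\widehat B=1-x^H\widehat B^{-1}y$. From $\widehat B(0)x=y$ and $y^H\widehat B(0)=x^H$ we get $d(0)=0$ and $d'(0)=y^HT'(0)x$. The Sherman–Morrison formula gives
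$$\chi=\frac{d}{d\,b^H\widehat B^{-1}b+(b^H\widehat B^{-1}y)(x^H\widehat B^{-1}b)} .$$
The denominator is uniformly bounded and equals $(b^Hx)(y^Hb)$ at $0$. By Cauchy's estimates it is bounded away from zero on a smaller fixed disc. ∎

We call the members $\mathcal W^0$ of this sequence *base spaces*.

**Lemma 4.2.** *Let $U:\mathbb C^N\to\mathcal H$ be injective, with range $T$-orthogonal to $\mathcal W^0$. Let $G=U^HTU$, let $u\in\mathbb C^N$ be a unit vector, and put*
$$\mathcal W=\{w+Uc:\ w\in\mathcal W^0,\ b^Hw=u^Hc\}.$$
*The Ritz values of $\mathcal W$ in $|z|\le R$ are the zeros of $\det(G+\chi uu^H)$, with multiplicities. Every unit $w\in\mathcal W^0$ is within $\|b\|\|Uu\|$ of $\mathcal W$.*

*Proof.* The compression of a matrix $D$ to the hyperplane with unit normal $\nu$ has determinant $\nu^H(\operatorname{adj}D)\nu$. Take $D=B_0\oplus G$ and $\nu$ proportional to $(b,-u)$. The result is a nonzero constant times
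$$(\det B_0/\chi)\big(\det G+\chi\,u^H(\operatorname{adj}G)u\big).$$
For the last assertion take $c=(b^Hw)u$. ∎

Fix finitely many $g_l\in\mathcal K$. We call the finite sum
$$G(z)=\sum_lg_l(z)\Gamma_l+\sum_j\rho_j(z)p_jp_j^H,\qquad\rho_j=v_j^HT(\cdot)v_j, \tag{4.1}$$
*admissible* if $\Gamma_l\ge0$, $\sum\Gamma_l>0$, and the unit vectors $v_j$ are $T$-orthogonal to each other and to $\mathcal W^0$. Put $\Gamma=\sum\Gamma_l+\sum p_jp_j^H$.

Split each $\Gamma_l$ into rank-one terms and use (F). This shows that $G$ can be approximated uniformly on $|z|\le R$ by functions $U^HTU$ as in Lemma 4.2, with $C^{-1}\Gamma\le U^HU\le C\Gamma$. The constant depends only on the $g_l$.

The conclusion of Theorem 3.2(b) therefore reduces to the following statement.

> **(★)** There is an $r_0\in(0,R]$ such that, for every base space, there are admissible $G$ and unit $u$ with $u^H\Gamma u$ arbitrarily small and $G+\chi uu^H$ nonsingular on $|z|\le r_0$.

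Indeed, call a subspace good if it has no Ritz value in $|z|\le r_0$. Goodness is an open condition in the gap metric. By (★) and Lemma 4.2, any finite-dimensional subspace is arbitrarily close to being contained in a good one.

Given a chain of $j-1$ good subspaces, choose a good $\mathcal W_j$ that nearly contains the chain and the first $j$ vectors of a fixed basis of $\mathcal H$. Replace the earlier members by their projections onto $\mathcal W_j$. If the tolerances decrease fast enough, each member converges to a good subspace, and the limits form a Galerkin sequence.

*Proof of Theorem 3.2(b).* Let $\nu=e^{2\pi i/3}$, and choose $g_l\in\mathcal K$ with $g_l(0)=\nu^l$ for $l=1,2,3$. Let $\Pi$ be the cyclic shift of order $N$, and for $\tau>0$ put $\Gamma_l=\frac\tau3(2I+\bar\nu^l\Pi+\nu^l\Pi^{-1})$. Then $\Gamma=2\tau I$ and
$$G=\sum_lg_l\Gamma_l=\tau(\beta_1\Pi+\beta_0I+\beta_{-1}\Pi^{-1}),\qquad(\beta_1,\beta_0,\beta_{-1})(0)=(1,0,0).$$
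On a fixed disc, $|\beta_1|\ge1/2$ and $|\beta_0|+|\beta_{-1}|\le|\beta_1|/2$.

The $n$th term of the Neumann series of $G^{-1}$ involves only the powers $\Pi^{-e}$ with $1\le e\le2n+1$. These have zero diagonal if $2n+1<N$. Thus $|(G^{-1})_{11}|\le C2^{-N/2}/\tau$. For $u=e_1$ and large $N$ we have $1+\chi(G^{-1})_{11}\ne0$ on the disc, which proves (★). ∎

The boundary case requires a normal form.

**Lemma 4.3.** *Suppose that $0\in W_e(T(0))$ and that* (R) *holds. After a normalization and a choice of $b$, the functions $-z$ and $1-z$ belong to $\mathcal K$, we have $\gamma\notin(-\infty,0]$, and one of the following holds:*

- (I) *$-1-z\in\mathcal K$;*
- (II) *$\gamma$ is an interior point of the cone $\mathcal K(0)=\{g(0):g\in\mathcal K\}$.*

*If $T$ is almost Hermitian, we can take case* (I).

*Proof.* The cone $\mathcal K(0)$ lies in no closed sector of opening less than $\pi$. Otherwise $T(0)=c_1H_1+c_2H_2$, with $c_1,c_2$ independent over $\mathbb R$ and with Hermitian $H_i$ whose negative parts are compact. For a weakly null unit sequence, $v_j^HT(0)v_j\to0$ would then force $H_iv_j\to0$. This contradicts the Fredholm property.

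So $\mathcal K(0)$ contains a line or an open half-plane $\mathbb H$. If $T$ is almost Hermitian, $\mathcal K(0)$ is a line. If $\mathcal K(0)$ contains a line, choose $g_{\pm1}\in\mathcal K$ with $g_1(0)=-g_{-1}(0)\ne0$, and put $g_0=(g_1+g_{-1})/2$. Otherwise choose any $g_0\in\mathcal K$ with $g_0(0)=0$. By (R), $g_0'(0)\ne0$.

The number
$$\gamma=\frac{y^HT'(0)x}{g_0'(0)(b^Hx)(y^Hb)}$$
is invariant under normalization. If $x,y$ are independent, choose $b$ so that $\gamma=1$. Otherwise take $b=x=y$. If $\gamma$ were negative, some convex combination of $x^HT(\cdot)x$ and $g_0$ would vanish to second order at $0$. Combining $x$ with a weakly null sequence for $g_0$ would then contradict (R).

In the half-plane case, $\mathbb H\cap\gamma^{-1}\mathbb H$ is therefore nonempty, and we choose $g_1\in\mathcal K$ with $g_1(0)$ in this set. In both cases, divide $T$ by $g_1-g_0$ and take $-g_0/(g_1-g_0)$ as the new variable. Then $g_l$ becomes $l-z$, and $\gamma$ agrees with the number in Lemma 4.1. ∎

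We fix this normalization and then the base spaces.

For a matrix function $F(z)=\sum F_lz^l$ write $F[Z]=\sum F_lZ^l$. For Hermitian $E$, let $\mathcal T(E)$ be the upper triangular matrix with imaginary diagonal and $\operatorname{Im}\mathcal T(E)=E$. Its entries are $2iE_{pq}$ for $p<q$ and $iE_{pp}$ on the diagonal.

The first part of the next construction uses the classical fact that $\mathcal T$ is unbounded beyond the Matsaev ideal; see [6] and Kahan [11]. The second part transfers it to the nonlinear problem.

**Lemma 4.4.** *Suppose that $K=\operatorname{Im}T(t_*)\notin\mathfrak S_\omega$ for some real $t_*$ with $|t_*|<R$. Then every sufficiently small $t>0$ has the following property. Given a base space, $0<a<t$ and $\delta>0$, there are a matrix $Z$, Hermitian matrices $X,M$, a unit vector $u$, and a sum $G_1=\sum\rho_jp_jp_j^H$ as in* (4.1), *such that*

(i) *all eigenvalues of $Z$ have real part $t$, $\ aI\le\operatorname{Re}Z\le(2t-a)I$, and $(\operatorname{Re}Z)u=au$;*

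(ii) *$\|\operatorname{Im}Z\|$, $\|M\|$, $\|X-Z\|$, $\|\sum p_jp_j^H\|$ and $\max_{|z|\le R}\|G_1(z)\|$ are at most $\delta$;*

(iii) *$F(z)=X-z(I+M)+G_1(z)$ satisfies $F[Z]=0$.*

*Proof. Step 1: the vectors $v_j$.* Let $w_1,w_2,\dots$ be an orthonormal basis such that each base space is spanned by an initial segment. Choose unit vectors $v_j$ successively, $T$-orthogonal to $v_1,\dots,v_{j-1}$ and to $w_1,\dots,w_j$.

A compression of $K$ to a subspace of codimension $n$ has norm at least $s_{2n+1}(K)$. So we can arrange that
$$|v_j^HKv_j|\ge\eta_j:=\tfrac12s_{qj}(K),\qquad q=4(2k+3)+1.$$
The $\eta_j$ are nonincreasing, and $\sum\eta_j/j=\infty$.

Put $\rho^*(z)=\overline{\rho(\bar z)}$, and write $\rho_j-\rho_j^*=2i\sigma_j\kappa_j$ with $\sigma_j>0$ and $\max_{|z|\le R}|\kappa_j|=1$. Then $\sigma_j\ge\eta_j$. The $\kappa_j$ are real on the real axis and lie in the unit sphere of a fixed finite-dimensional space. By compactness, this sphere has a point $\kappa$ such that, for every neighborhood of $\kappa$, the sum of $\eta_j/j$ over the $\kappa_j$ in that neighborhood diverges.

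Let $t<R/2$ be so small that $\kappa$ has no zero in $0<|z|\le2t$. Given $a$, let $\mathcal D$ be the disc $|z-t|\le t-a/2$. Keep only those $v_j$ that are $T$-orthogonal to the given base space and whose $\kappa_j$ lies in a small neighborhood of $\kappa$, and renumber them. The series $\sum\eta_j/j$ still diverges. The $\kappa_j$ are now uniformly bounded away from zero on $\mathcal D$, with a common sign $\varsigma$ on its real diameter.

*Step 2: the matrix $Z$.* Let $\epsilon>0$ be small, and put $d_j=\epsilon\eta_j$. For $J<N$ let
$$\phi_j=N^{-1/2}(e^{2\pi ijp/N})_{p=1}^N,\qquad E=\sum_{j=1}^Jd_j\phi_j\phi_j^H .$$
As $N\to\infty$,
$$\phi_0^H\operatorname{Re}\mathcal T(E)\,\phi_0\ \to\ \sum_{j\le J}2d_j\int_0^1(1-s)\sin(2\pi js)\,ds=\sum_{j\le J}\frac{d_j}{\pi j}.$$
So $\|\operatorname{Re}\mathcal T(E)\|\ge t-a$ for suitable $J$ and $N$. Reduce the $d_j$ by a common factor to obtain equality.

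The matrices $\pm\mathcal T(E)$ and $\pm\mathcal T(E)^H$ realize all sign combinations of the real and imaginary parts. One of them, $Z_0$, has $\operatorname{Im}Z_0=\varsigma E$ and $\lambda_{\min}(\operatorname{Re}Z_0)=a-t$. Then $Z=tI+Z_0$ satisfies (i), and $\|Z-tI\|\le t-3a/4$ for small $\epsilon$.

*Step 3: the matrices $G_1$, $M$ and $X$.* On $\mathcal D$ put $q_j=(\varsigma\kappa_j)^{-1/2}$, so that $q_j^*=q_j$. Let $p_j=(d_j/\sigma_j)^{1/2}q_j(Z)^H\phi_j$ for $j\le J$.

For an analytic function $\Phi(w,z)=\sum\Phi_{mn}(w-t)^m(z-t)^n$ on the bidisc $\mathcal D\times\mathcal D$, write
$$\Phi\langle j\rangle=\sum_{m,n}\Phi_{mn}(Z^H-tI)^m\phi_j\phi_j^H(Z-tI)^n .$$
If functions $\Phi_j$ are uniformly bounded on the concentric bidisc of radius $t-5a/8$, then
$$\Big\|\sum_j(d_j/\sigma_j)\,\Phi_j\langle j\rangle\Big\|\le C\epsilon, \tag{4.2}$$
with $C$ independent of $J,N,\epsilon$. This follows from Cauchy's estimates, since the $\phi_j$ are orthonormal and $d_j/\sigma_j\le\epsilon$. In particular, $\sum p_jp_j^H$, $G_1(z)$ and $G_1[Z]$ are $O(\epsilon)$.

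The function $\Psi_j(w,z)=q_j(w)q_j(z)\big(\rho_j(z)-\rho_j^*(w)\big)$ equals $2i\varsigma\sigma_j$ when $w=z$. Hence
$$\Psi_j(w,z)=2i\varsigma\sigma_j+(z-w)M_j(w,z).$$
The $M_j$ are analytic, uniformly bounded on the smaller bidisc, and satisfy $\overline{M_j(\bar z,\bar w)}=M_j(w,z)$. So $M=\sum(d_j/\sigma_j)M_j\langle j\rangle$ is Hermitian, and it is $O(\epsilon)$ by (4.2). Moreover,
$$G_1[Z]-G_1[Z]^H=\sum_j(d_j/\sigma_j)\Psi_j\langle j\rangle=2i\operatorname{Im}Z+MZ-Z^HM .$$
Therefore $X=(I+M)Z-G_1[Z]$ is Hermitian, which proves (iii). Taking $\epsilon$ small gives (ii). ∎

*Proof of Theorem 3.2(c) when $T$ is not almost Hermitian.* Lemma 4.4 applies. We prove (★) with $r_0=t/2$ for a small fixed $t<1/4$. The constants below do not depend on $t$, the base space, the matrix order, or the parameters $\tau,\delta$. Fix a base space and a small $\tau\in(0,t/2)$.

*Step 1: a real starting point.* In case (I), put $\alpha=-1$, $\mu=0$ and $g=0$.

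In case (II), put $\alpha=0$ and $\mu=\tau$. Fix $g_2,g_3\in\mathcal K$ such that $\gamma$ lies strictly inside the sector spanned by $g_2(0)$ and $g_3(0)$. Since $-\chi(\mu)=\gamma\mu+O(\mu^2)$, some combination $g$ of $g_2,g_3$ with positive coefficients $O(\tau)$ satisfies $g(\mu)=-\chi(\mu)$.

In both cases $\alpha<\mu$, and
$$\vartheta(z):=\chi(z)+g(z)+(1-\tau)(z-\mu)=(z-\mu)\big(1-\gamma+\vartheta_1(z)\big),$$
with $|\vartheta_1|\le Ct$ for $|z|\le8t$.

Apply Lemma 4.4 with $a=\mu+\delta$, where $\delta$ is much smaller than $\tau$. Then $\|Z\|\le3t$ and $\|u^H(Z-\mu I)\|\le2\delta$. We work in a Schur basis of $Z$ and put $Y_\gamma=I+(\gamma-1)uu^H$.

For upper triangular $\Delta$ with Frobenius norm $\|\Delta\|_F\le t$,
$$(F+\vartheta uu^H)[Z+\Delta]=-Y_\gamma\Delta+\mathcal E(\Delta),$$
where
$$\begin{aligned}\mathcal E(\Delta)={}&-M\Delta+G_1[Z+\Delta]-G_1[Z]+(1-\gamma)uu^H(Z-\mu I)\\&+uu^H(Z-\mu I+\Delta)\,\vartheta_1(Z+\Delta).\end{aligned}$$
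Cauchy's estimates give
$$\|\mathcal E(\Delta)\|_F\le C\delta+Ct\|\Delta\|_F. \tag{4.3}$$

*Step 2: a triangular correction.* The numbers $\pi_i=1+(\gamma-1)\sum_{l\le i}|u_l|^2$ lie on the segment from $1$ to $\gamma$, which misses zero. Gaussian elimination gives $Y_\gamma=L_-L_+$, with $L_-$ unit lower triangular and $L_+$ upper triangular:
$$(L_-)_{ij}=\frac{(\gamma-1)u_i\bar u_j}{\pi_j}\quad(i>j),\qquad (L_+-I)_{ij}=\frac{(\gamma-1)u_i\bar u_j}{\pi_{i-1}}\quad(i\le j).$$
These factors, and their inverses $L_+Y_\gamma^{-1}$ and $Y_\gamma^{-1}L_-$, are bounded in terms of $\gamma$ alone.

For Hermitian $E$, the matrix
$$\mathcal R(E)=L_+^{-1}\,\mathcal T(L_-^{-1}EL_-^{-H})\,L_-^H$$
is upper triangular. It satisfies $\operatorname{Im}(Y_\gamma\mathcal R(E))=E$ and $\|\mathcal R(E)\|_F\le C\|E\|_F$.

By (4.3), for small $t$ the map $\Delta\mapsto\mathcal R(\operatorname{Im}\mathcal E(\Delta))$ sends a ball of radius $O(\delta)$ into itself. Brouwer's theorem gives a fixed point $\Delta$. Then $\Xi=Y_\gamma\Delta-\mathcal E(\Delta)$ is Hermitian and $O(\delta)$, and
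$$\widetilde F(z)=F(z)+\Xi+\vartheta(z)uu^H\qquad\text{satisfies}\qquad\widetilde F[Z+\Delta]=0.$$

*Step 3: nonsingularity.* Put $\widetilde Z=Z+\Delta$. Subtracting $\widetilde F[\widetilde Z]$ from the Taylor series of $\widetilde F$ gives $\widetilde F(z)=Q(z)(zI-\widetilde Z)$. For $|z|\le t/2$,
$$Q(z)=\widetilde F'(0)+O(t)=-Y_\gamma+O(t),$$
which is invertible. The matrix $\widetilde Z$ is triangular, and its diagonal entries have real part $t+O(\delta)$. Hence $\widetilde F$ is nonsingular on $|z|\le t/2$.

*Step 4: admissibility.* We have $\widetilde F=G+\chi uu^H$, where
$$G=\widetilde X-(z-\mu)\widetilde Y+g\,uu^H+G_1,$$
$$\widetilde X=X+\Xi-\mu(I+M),\qquad\widetilde Y=I+M-(1-\tau)uu^H .$$
The linear part of $G$ equals $(1-z)\Gamma_1+(\alpha-z)\Gamma_2$, with
$$\Gamma_1=\frac{\widetilde X+(\mu-\alpha)\widetilde Y}{1-\alpha},\qquad\Gamma_2=\frac{(1-\mu)\widetilde Y-\widetilde X}{1-\alpha}.$$

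Up to $O(\delta)$, the matrix $\widetilde X$ equals $\operatorname{Re}Z-aI$, which lies between $0$ and $2t(I-uu^H)$. Up to $O(\delta)$, we also have $\widetilde Y=(I-uu^H)+\tau uu^H$. So $\Gamma_1,\Gamma_2>0$ for small $\delta$, and $G$ is admissible. Finally $\Gamma_1+\Gamma_2=\widetilde Y$, so $u^H\Gamma u=O(\tau)$. This proves (★). ∎

*Proof of the assertion on Ritz vectors in Theorem 3.2(c).* If $T$ is almost Hermitian, we may assume case (I). For small $\tau$ and $0<\sigma^2<\tau$, take $u=e_1$ and
$$G=\begin{pmatrix}-\tau z&\sigma\\\sigma&-z\end{pmatrix}=\frac{1-z}2\begin{pmatrix}\tau&\sigma\\\sigma&1\end{pmatrix}+\frac{-1-z}2\begin{pmatrix}\tau&-\sigma\\-\sigma&1\end{pmatrix}.$$
This is admissible, with $\Gamma=\operatorname{diag}(\tau,1)$. We have $\det(G+\chi uu^H)=(\gamma+\tau)z^2-\sigma^2+O(z^3)$. So for small $\sigma$ there is a simple Ritz value $\mu\approx\sigma/\sqrt{\gamma+\tau}$.

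For its unit Ritz vector $w+Uc$, the Galerkin condition makes $G(\mu)c$ a multiple of $e_1$. Hence $c_2\approx\sqrt{\gamma+\tau}\,c_1$. Since $c_1=b^Hw$, we get $\|Uc\|\ge C^{-1}|b^Hw|$, and this persists when $G$ is replaced by a close approximation $U^HTU$.

Because $Uc\perp\mathcal W^0$ and $b^Hx\ne0$, the Ritz vector makes an angle with $x$ that is bounded below. Having such a simple Ritz pair with $|\mu|<1/j$ is an open condition. The nesting argument after (★) therefore gives a Galerkin sequence whose Ritz vectors do not converge. ∎

**Example 4.5.** Consider the damped problem
$$T(\lambda)=\lambda^2I+\lambda(\theta A+K)+A,$$
with $\theta>0$, $A$ Hermitian, and $K$ Hermitian and compact. Let $\lambda_*$ be a nonreal simple eigenvalue. Condition (R) holds, since a real monic quadratic has no nonreal double zero. With $z=-\lambda^2/(1+\theta\lambda)$,
$$\frac{T(\lambda)}{1+\theta\lambda}=A-zI+\frac{\lambda}{1+\theta\lambda}K .$$
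If $z(\lambda_*)\notin W_e(A)$, Theorem 3.2(a) applies. Otherwise $\lambda_*$ lies on the circle $|\lambda+1/\theta|=1/\theta$, which carries the only possible arc in Definition 3.1. In that case the Ritz values converge unconditionally if and only if $K\in\mathfrak S_\omega$.

**Example 4.6.** Condition (R) cannot be omitted. Let $T(z)=z\oplus(L-zI)$, where $L$ is diagonal with eigenvalues $1,-1,i$ of infinite multiplicity. Zero is a boundary point of the triangle $W_e(T(0))$, and $T$ is not almost Hermitian. Nevertheless the Ritz values converge unconditionally.

To see this, put $A=0\oplus L$ and $w=P_jx$. Let $\phi_j(z)-z$ be the scalar Schur complement of $P_j(A-zI)|_{\mathcal W_j}$ in the direction of $w$. For $\operatorname{Im}z<0$ we have $\operatorname{Im}\phi_j(z)\ge0$ and $\phi_j(z)\to0$. The fixed points of the rational function $\psi_j=-\phi_j/(2\|w\|^2-1)$ are Ritz values.

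For large $j$, $\psi_j$ is either a real constant or a self-map of the lower half-plane that is bounded at infinity. In the second case its Denjoy–Wolff point $\mu_j$ is a finite fixed point. The Schwarz–Pick or Julia inequality gives
$$|\psi_j(-i)-\bar\mu_j|^2\le|\operatorname{Im}\psi_j(-i)|\,|i+\bar\mu_j|^2 .$$
In either case we obtain Ritz values that tend to zero.

## 5. Concluding remarks

We have given criteria for the unconditional convergence on which the theory in [10] depends. For open convex classes of matrix problems, and for such classes of Hermitian matrix polynomials, one definite combination of the coefficients, taken from an explicit cone, is necessary and sufficient. For individual problems that are sufficiently indefinite, subspaces of bounded dimension can hide any eigenpair.

In Hilbert space, assuming (R) in the boundary case, a simple eigenvalue is always approximated exactly when $0\notin W_e(T(\lambda_*))$ or $T$ is almost Hermitian at $\lambda_*$. Refinement adds a convergence guarantee precisely when only the second alternative holds.

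Three problems remain open here: the individual matrix problems described in Remark 2.8, the boundary case without (R), and the failure assertions of Theorem 3.2 for multiple eigenvalues.
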